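\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\operatorname{E}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\Ball}{\operatorname{Ball}}
\newcommand{\Out}{\operatorname{Out}}
\newcommand{\ID}{\operatorname{ID}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}
\newcommand{\bad}{\mathrm{bad}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\ut}{\mathbf{u}}
\newcommand{\co}{\mathbf{c}}
\newcommand{\LOCAL}{\mathsf{LOCAL}}
\newcommand{\SeededLuby}{\mathsf{SeededLuby}}
\newcommand{\Gather}{\mathsf{Gather}}
\newcommand{\Epoch}{\mathsf{Epoch}}
\newcommand{\DET}{{\sc Det.}}

\begin{document}

\title{Faster Distributed Maximal Independent Sets\\ from Few Shared Seeds}
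\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The maximal independent set (MIS) algorithm of Barenboim, Elkin, Pettie, and Schneider, like its successors, has a randomized phase whose length depends on the maximum degree $\Delta$ and a deterministic phase whose length depends on the number of nodes $n$. We shorten the second phase. In the $\LOCAL$ model, with unbounded messages and unbounded local computation, we obtain the following.
\begin{itemize}
\item A deterministic MIS algorithm for all graphs that takes $\tO(\log^{7/5} n)$ rounds. The previous bound, due to Ghaffari and Grunau, is $\tO(\log^{5/3} n)$.
\item A randomized MIS algorithm for all graphs that succeeds with high probability in
\[
O(\log\Delta)+\tO\left(\min\left\{(\log\log n)^2,\ (\log\Delta+\log\log n)^{7/5}\right\}\right)
\]
rounds. Compared with the best previous bounds, the exponent of $\log\log n$ falls from $3$ to $2$ for arbitrary $\Delta$, and from $5/3$ to $7/5$ when $\Delta\le\poly(\log n)$.
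\item Through known reductions, $(\Delta+1)$-coloring in $\tO(\log^{7/5}n)$ deterministic rounds and in $\tO((\log\log n)^{7/5})$ randomized rounds.
\end{itemize}
The main new step derandomizes many iterations of Luby's algorithm at once, provided that large groups of nodes draw their random bits from a common seed. It builds on the universal tables that Brandt, Latypov, and Schneider introduced for maximal matching.
\end{abstract}

\section{Introduction}

A set of nodes is a \emph{maximal independent set} (MIS) if it spans no edge and every other node has a neighbor in it. Finding one is a basic way for a network to break symmetry, and both maximal matching and $(\Delta+1)$-coloring reduce to it. We study the problem in Linial's $\LOCAL$ model~\cite{Linial92}. The input is an $n$-node graph of maximum degree $\Delta$, which is also the communication network. Nodes have distinct IDs from a known range of size $\poly(n)$; in randomized algorithms they also know $n$ and $\Delta$. In a round, each node may compute anything and send any message to each neighbor. The time of an algorithm is its number of rounds. We write $\tO(f)$ for $f\cdot\poly(\log f)$, and \emph{with high probability} means with probability $1-n^{-c}$ for any desired constant $c$.

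Barenboim, Elkin, Pettie, and Schneider~\cite{BEPS} proved that an MIS can be found with high probability in $O(\log^2\Delta)+2^{O(\sqrt{\log\log n})}$ time. Their Phase I is randomized and shatters the graph into small components. Their Phase II finishes each component deterministically. The cost of Phase I has since been reduced to $O(\log\Delta)$. This paper is about Phase II, and hence about the deterministic complexity of MIS.

\subsection{The State of the Art in Distributed MIS}

Table~\ref{table:MIS} lists the bounds for general graphs that are most relevant here.

\paragraph{Lower Bounds}
Khoury and Schild~\cite{KS25} sharpened the bound of Kuhn, Moscibroda, and Wattenhofer~\cite{KMW} to $\Omega(\min\{\log\Delta,\sqrt{\log n}\})$, and later proved a bound of $\Omega(\log n/\log\log n)$ for unrestricted degrees~\cite{KS26}. Both hold for randomized algorithms. Balliu et al.~\cite{BBHORS} proved a deterministic bound of $\Omega(\min\{\Delta,\log n/\log\log n\})$ and a randomized bound of $\Omega(\min\{\Delta,\log\log n/\log\log\log n\})$. Chang, Kopelowitz, and Pettie~\cite{CKP} showed that the randomized complexity on $n$ nodes is at least the deterministic complexity on about $\sqrt{\log n}$ nodes. So a better randomized bound for polylogarithmic degrees requires a better deterministic algorithm.

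\paragraph{Deterministic MIS}
Rozho\v{n} and Ghaffari~\cite{RG20} gave the first polylogarithmic algorithm. Faour et al.~\cite{FGGKR} obtained $O(\log^2\Delta\log n)$ time by \emph{local rounding}, which derandomizes one iteration of the algorithm of Luby~\cite{Luby86} and Alon, Babai, and Itai~\cite{ABI86} in $O(\log^2\Delta)$ rounds. Ghaffari and Grunau combined local rounding with clusterings in which each node is adjacent to few clusters. This gave $\tO(\log^2 n)$~\cite{GG23} and then $\tO(\log^{5/3}n)$~\cite{GG24}, the best bound we know of. For the special case of maximal matching, Brandt, Latypov, and Schneider~\cite{BLS} recently reached $\tO(\log n)$.

\paragraph{Randomized MIS}
In terms of $n$ alone, the best bound is still $O(\log n)$~\cite{Luby86,ABI86}. Ghaffari~\cite{Gha16} shortened Phase I to $O(\log\Delta)$ rounds. Davies-Peck et al.~\cite{DGHMN} repaired gaps in the published shattering analyses, and they give the resulting time as $O(\log\Delta)+\tO((\log\log n)^3)$. The exponent is not $5/3$ because the components can have $\poly(\Delta)\log n$ nodes. Running the algorithm of~\cite{GG24} on them directly takes $\tO((\log\Delta+\log\log n)^{5/3})$ time.

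\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|}
\multicolumn{1}{l}{\sc Citation} & \multicolumn{1}{l}{\sc Running Time}\\\hline
Barenboim, Elkin \& Kuhn \cite{BEK14} & $O(\Delta+\log^* n)$ \hfill\DET\\\hline
Rozho\v{n} \& Ghaffari \cite{RG20} & $\poly(\log n)$ \hfill\DET\\\hline
Faour et al.\ \cite{FGGKR} & $O(\log^2\Delta\log n)$ \hfill\DET\\\hline
Ghaffari \& Grunau \cite{GG24} & $\tO(\log^{5/3}n)$ \hfill\DET\\\hline
{\bf This paper} & $\tO(\log^{7/5}n)$ \hfill\DET\\\hline\hline
Luby \cite{Luby86}; Alon, Babai \& Itai \cite{ABI86} & $O(\log n)$\\\hline
Barenboim, Elkin, Pettie \& Schneider \cite{BEPS} & $O(\log^2\Delta)+2^{O(\sqrt{\log\log n})}$\\\hline
Ghaffari \cite{Gha16}, with \cite{DGHMN,GG24} & $O(\log\Delta)+\tO((\log\log n)^3)$\\\cline{2-2}
 & $\tO((\log\Delta+\log\log n)^{5/3})$\\\hline
{\bf This paper} & $O(\log\Delta)+\tO((\log\log n)^2)$\\\cline{2-2}
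 & $\tO((\log\Delta+\log\log n)^{7/5})$\\\hline
\end{tabular}
\caption{\label{table:MIS}MIS in general graphs. Rows marked \DET{} are deterministic.}
\end{table}

\subsection{The Cost of Agreeing on a Seed}

This subsection is an informal guide to the proof. Earlier algorithms derandomize Luby's iterations one at a time and pay for coordination in each. We would like to fix the random bits of many iterations together.

Suppose that the nodes are divided into groups, and that each group takes all its bits from one seed. Give each group a list of $\poly(n)$ random seeds, and let an adversary pick one from each list. The adversary then controls $O(\log n)$ bits per group. When degrees are about $d$, the probability that Luby's algorithm spares $xd^2$ edges beyond its usual guarantee decays exponentially in $x$. If there are many more than $d^2\log n$ edges per group, a union bound shows that \emph{every} choice of seeds is good, and the groups need not coordinate.

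A deterministic algorithm must fix the lists before it sees the graph. The universal tables of Brandt, Latypov, and Schneider~\cite{BLS} solve this problem: after looking out to distance $O(\log n)$, the nodes strike a few entries from each list, and any choice among the rest is good. In their matching algorithm each node holds its own list, and one choice serves for all later subgraphs. We cannot copy this for MIS. An iteration marks only about one node in $d$, so an adversary with $\log n$ bits per node could suppress every mark. We therefore need large groups, and we must rebuild them as the graph shrinks.

Large groups are cheap to build where the graph grows quickly, and local rounding is cheap where it grows slowly. Fix a parameter $h$ and thin out a set of centers through $\Theta(h^3)$ halvings. After every $h$ halvings, each node extends its search radius by two. If at some point it finds few centers, then its surroundings meet only $2^{\tO(h)}$ clusters, and an iteration of Luby's algorithm can be rounded there in $\tO(h^2)$ time. Otherwise it ends in one of few groups of radius $O(h^2)$. In both cases we can perform $\Theta(h^3)$ iterations in $\tO(h^5+\log n)$ time. With $h=\log^{1/5}n$, we need to do this $O(\log^{2/5}n)$ times.

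\subsection{New Results}

All of our algorithms use large messages, and the tables are found by exhaustive local search. We claim nothing for models that restrict either resource.

\paragraph{Deterministic MIS}
Theorem~\ref{thm:det} gives an MIS of any graph in $\tO(\log^{7/5}n)$ time. The table argument of Lemma~\ref{lem:table} is taken from~\cite{BLS}, and the rounding step of Lemma~\ref{lem:rounded} is adapted from~\cite{GG23}. What is new is the use of shared seeds to derandomize many iterations at once (Lemmas~\ref{lem:seeds} and~\ref{lem:seeded}), together with a clustering that makes one of the two methods available almost everywhere (Lemma~\ref{lem:gather}).

\paragraph{Randomized MIS}
Theorem~\ref{thm:rand} improves the MIS theorem of~\cite{BEPS} and its later refinements. One of its bounds, $\tO((\log\Delta+\log\log n)^{7/5})$, follows from our deterministic algorithm. The other, $O(\log\Delta)+\tO((\log\log n)^2)$, comes from a short, separate argument that combines known tools. We do not obtain $O(\log\Delta)+\tO((\log\log n)^{7/5})$ for all $\Delta$. There is no gain when $\Delta$ is so large that the $O(\log\Delta)$ term already dominated, and the algorithms of~\cite{BEK14,FGGKR} remain preferable for very small $\Delta$.

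\paragraph{Vertex Coloring}
Known reductions carry the exponent $7/5$ over to deterministic and randomized $(\Delta+1)$-coloring, for every $\Delta$ (Corollary~\ref{cor:coloring}). In~\cite{GG24} both exponents are $5/3$.

\subsection{Organization}

Section~\ref{sec:prel} fixes notation and states the results we borrow. Section~\ref{sec:seeds} shows how to choose seeds deterministically, and Section~\ref{sec:luby} gives our two derandomizations of Luby's algorithm. Section~\ref{sec:gather} builds the clusters and groups. The deterministic and randomized algorithms are assembled in Sections~\ref{sec:det} and~\ref{sec:rand}. Section~\ref{sec:conc} lists open problems. The one concentration inequality we need is proved in Appendix~\ref{sec:app}.

\section{Preliminaries}\label{sec:prel}

\subsection{Graph Notation}

For a graph $H$, let $e(H)$ be its number of edges and $\deg_H(v)$ the degree of $v$. The graph $H^{[1,k]}$ joins distinct nodes at distance at most $k$ in $H$. In the graph $G=(V,E)$ under discussion, $\Gamma(U)$ is the set of nodes with a neighbor in $U$, and $\hat\Gamma(U)=U\cup\Gamma(U)$. The set of nodes within distance $r$ of $U$ is $\Ball(U,r)$. Distances are measured in $G$ unless we say otherwise.

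For a function $f$ on nodes, $f(U)=\sum_{u\in U}f(u)$. We abbreviate $d(v)=\deg_G(v)$ and $\vol(U)=d(U)$. For a subgraph $H$ of $G$ we put $\vol(H)=\vol(V(H))$, so volumes always use degrees in $G$. An edge \emph{survives} an independent set $I$ if it has no endpoint in $\hat\Gamma(I)$.

\subsection{Decompositions, Ruling Sets, and Local Rounding}

IDs lie in $[N]=\{1,\ldots,N\}$, where $N$ is known to all nodes. We express deterministic bounds in terms of $N$. Bounds published in terms of $n$ translate to this form by padding the graph with isolated nodes.

\begin{theorem}[Ghaffari and Grunau {\cite[Theorems 1.1 and 1.2]{GG24}}]\label{thm:GG}
The following can be computed deterministically.
\begin{enumerate}
\item In $\tO(\log^2N)$ time, a network decomposition: an assignment of $O(\log N)$ colors to the nodes in which every connected component of a color class has diameter $O(\log N)$.
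\item In $\tO(\log N)$ time, a ruling set: an independent set that has a member within distance $O(\log\log N)$ of every node.
\end{enumerate}
\end{theorem}

Consider a multigraph with a proper $N$-coloring, whose nodes are to receive labels $y_v\in\{0,1\}$. A function of the labels is \emph{pairwise} if it is a sum of nonnegative terms, where each term depends on one node or on the two ends of one edge and is known to those nodes. For a vector $x$ of probabilities, its value at $x$ is its expectation under independent labels with $\Pr(y_v=1)=x_v$.

\begin{theorem}[Faour et al.~\cite{FGGKR}, as stated in {\cite[Lemma 2.2]{GG24}}]\label{thm:round}
Let $\ut$ and $\co$ be pairwise, and let $\eta\le x_v\le1-\eta$ for all $v$. If $\co(x)\le0.9\,\ut(x)$, then labels $y$ with $\ut(y)-\co(y)\ge0.9(\ut(x)-\co(x))$ can be computed deterministically in $O(\log^2(1/\eta)+\log(1/\eta)\log^*N)$ time.
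\end{theorem}

\begin{corollary}\label{cor:round}
Without the assumption $\co(x)\le0.9\,\ut(x)$, the same algorithm finds $y$ with $\ut(y)-\co(y)\ge\frac12\ut(x)-2\co(x)$.
\end{corollary}

\begin{proof}
Imagine one more isolated node that adds the constant $2\co(x)$ to $\ut$. It sends no messages, so it does not change the other labels. The assumption now holds, and the conclusion reads $\ut(y)-\co(y)\ge0.9\,\ut(x)-1.1\,\co(x)$ for the original functions.
\end{proof}

\subsection{Miscellany}

We write $\log$ for $\log_2$, and we assume that $N$ exceeds a large constant. Sections~\ref{sec:luby}--\ref{sec:det} use the parameters
\[
h=\lceil\log^{1/5}N\rceil,\qquad t=h^3,\qquad Q=2^t,\qquad \gamma=1/48,\qquad T=128t/\gamma .
\]
Thus $h^5=O(\log N)$, and $Q$ exceeds every fixed power of $\log N$. In those sections $G$ has no isolated nodes, and all nodes know a number $m\ge\max\{1,e(G)\}$. In particular $\vol(V)\le2m$.

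\section{Fixing Shared Seeds}\label{sec:seeds}

Fix a finite set $\Omega$ of \emph{seeds} and a family $\mathcal F$ of at most $2^{N^3}$ \emph{instances}. An instance is a graph on a subset of $[N]$ with inputs at its nodes. All nodes know $\Omega$ and $\mathcal F$, and the network is promised to be a member of $\mathcal F$. In the statements of this section, probabilities refer to giving each node an independent uniform seed.

A \emph{constraint} is a pair $(Y,\mathcal B)$, where $Y$ is a nonempty set of nodes and $\mathcal B\subseteq\Omega^Y$. It is \emph{violated} if the seeds of $Y$ form a member of $\mathcal B$. The following lemma is the argument of Brandt, Latypov, and Schneider~\cite{BLS}, stated for general constraints instead of preference lists.

\begin{lemma}\label{lem:table}
Suppose that each instance of $\mathcal F$ determines a list of constraints with
\[
\sum_{(Y,\mathcal B)}N^{5|Y|}\Pr(\mathcal B)\le 1/2 ,
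\]
and that each constraint is known to an \emph{owner}, a node within distance $R$ of all of $Y$. Then seeds that violate no constraint can be chosen deterministically in $O(R)$ time.
\end{lemma}

\begin{proof}
A \emph{table} is a map $\sigma:[N]\times[N^5]\to\Omega$. A \emph{selection} consists of a constraint $(Y,\mathcal B)$ and one cell from row $s$ of the table for each $s\in Y$. It is \emph{bad} if the seeds in those cells violate the constraint.

Fix an instance and fill the table uniformly at random. The expected number of bad selections is at most $1/2$. Selections that use disjoint cells are bad independently. Summing over tuples, the probability that there are $k$ pairwise disjoint bad selections is at most $2^{-k}$. Take $k=N^3+1$ and a union bound over $\mathcal F$. It follows that for some table, no instance has more than $N^3$ pairwise disjoint bad selections. Every node finds the lexicographically first such table without communication.

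Each owner now takes a maximal pairwise disjoint family among the bad selections of its own constraints. It strikes out all their cells and informs the nodes concerned. A row loses at most $N\cdot N^3<N^5$ cells, so every node can take its seed from a cell of its row that nobody struck out. If a constraint were violated, the chosen cells would form a bad selection disjoint from the family of its owner, contrary to maximality.
\end{proof}

The next lemma turns exponential tail bounds into a deterministic guarantee. The price is $O(\log N)$ per seed and an overall factor $K$.

\begin{lemma}\label{lem:seeds}
Fix an integer $\tau\ge1$ and a number $K\ge2$. Suppose that each instance of $\mathcal F$ specifies, for each of at most $N$ indices $j$,
\begin{itemize}
\item a node set $S_j$ and weights $a_j:V\to[0,N]$, and
\item for each $s\in S_j$, a function $Z_j(s)$ of the seeds of $S_j\cap\Ball(s,\tau)$,
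\end{itemize}
and that each node knows its own part of these data. Suppose also that for all $j$, all $W\subseteq S_j$, and all $x\ge0$,
\begin{equation}\label{eq:tail}
\Pr\big(Z_j(W)>a_j(\Ball(W,\tau))+x\big)\le Ne^{-x}.
\end{equation}
Then in $O(\tau+\tau\log_KN)$ time one can deterministically choose seeds such that, for every $j$,
\[
Z_j(S_j)\le K\big(a_j(V)+10|S_j|\ln N\big).
\]
\end{lemma}

\begin{proof}
Let $\nu_j(v)=a_j(v)+10\ln N$ for $v\in S_j$, and $\nu_j(v)=a_j(v)$ otherwise. Put $R=4\tau(3\log_KN+1)$. For each $j$ and each nonempty $W\subseteq S_j$ with pairwise distances at most $R$, impose the condition
\begin{equation}\label{eq:local}
Z_j(W)\le\nu_j(\Ball(W,\tau)).
\end{equation}
It is a constraint on the seeds of $Y=S_j\cap\Ball(W,\tau)$, and $Y\supseteq W$. By (\ref{eq:tail}) it is violated with probability at most $N^{1-10|Y|}$. Grouping the sets $W$ by their size $k$, the sum in Lemma~\ref{lem:table} is at most
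\[
N\sum_{k\ge1}N^k\cdot N^{1-5k}\le1/2 .
\]
The member of $W$ with the smallest ID learns the constraint in $O(R)$ time and acts as its owner. So in $O(R)$ time we obtain seeds that satisfy all the conditions (\ref{eq:local}).

The rest is analysis only, by ball growing in the style of Awerbuch and Peleg~\cite{AP90}. Fix $j$ and cut $S_j$ into pieces as follows. While the set $P\subseteq S_j$ of unassigned nodes is nonempty, let $W_0$ consist of one node of $P$, and let $W_{i+1}=P\cap\Ball(W_i,2\tau)$. Take the first $i$ with
\[
\nu_j(\Ball(W_{i+1},\tau))\le K\cdot\nu_j(\Ball(W_i,\tau)).
\]
Make $W_{i+1}$ a piece, and call $\Ball(W_i,\tau)$ its \emph{kernel}.

Since $\nu_j(W_0)\ge1$ and $\nu_j(V)\le N^3$, we have $i\le3\log_KN$. Hence (\ref{eq:local}) applies to every piece. The nodes left unassigned are at distance more than $2\tau$ from $W_i$, so the kernels are disjoint. Summing (\ref{eq:local}) over the pieces gives $Z_j(S_j)\le K\nu_j(V)$.
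\end{proof}

\section{Derandomizing Luby Steps}\label{sec:luby}

We run a variant of Luby's algorithm on subgraphs in which only some nodes may join the independent set. Section~\ref{sec:arena} defines one step, leaving open how nodes are marked. Section~\ref{sec:rounded} chooses the marks by local rounding, and Section~\ref{sec:seeded} chooses them from shared seeds.

\subsection{Arenas and Bundles}\label{sec:arena}

\begin{definition}[Arenas]
An \emph{arena} is a pair $(H,X)$, where $H$ is a subgraph of $G$ and $X\subseteq V(H)$, with two properties. Every edge of $G$ inside $X$ belongs to $H$. Every other edge of $H$ joins some $u\in X$ to some $v\notin X$ with $d(v)\ge Q\,d(u)$.
\end{definition}

Deleting nodes from an arena leaves an arena. Given an arena, order its nodes by the pair $(\deg_H,\ID)$ and direct each edge from its smaller end, the \emph{tail}, to its larger end, the \emph{head}. Let $\Out(u)$ be the set of out-neighbors of $u$. A node $u$ is \emph{active} if $u\in X$ and $\deg_H(u)>d(u)/Q$. Put $p_u=\gamma/\deg_H(u)$ if $u$ is active, and $p_u=0$ otherwise.

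In a \emph{step}, some active nodes are \emph{marked}. A marked node with no marked out-neighbor is a \emph{winner}. The winners and their neighbors in $H$ are deleted from the arena. The order and the values $p_u$ are then recomputed for the next step, while $d(\cdot)$ stays fixed. Because $H$ contains all edges inside $X$, the winners of any sequence of steps form an independent set of $G$. No deleted edge survives this set.

To measure the progress of a step, each node $v$ scans its incoming edges that have active tails. It closes a \emph{bundle} whenever the tails scanned since the previous bundle have total $p$-value at least $\gamma/4$. The edges after the last bundle are left over. We identify a bundle $b$ with its set of tails, keeping bundles with different heads distinct. Let $\beta=\sum_b|b|$ be the number of bundled edges. A bundle is \emph{hit} if it contains a winner; its head, and so all of its edges, are then deleted. The \emph{gain} of the step is the total size of the hit bundles.

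\begin{lemma}\label{lem:bundles}
Let $(H,X)$ be an arena.
\begin{enumerate}
\item Every bundle has $\gamma/4\le p(b)\le5\gamma/4$, and every node has $p(\Out(u))\le\gamma$.
\item $\beta\ge e(H)/2-\vol(H)/Q$.
\item Let $\xi\ge0$. Suppose that each of $T$ consecutive steps, starting from $(H,X)$, has gain at least $\gamma\beta/64-\xi$, where $\beta$ is the value for that step. Then at most $3\vol(H)/Q+T\xi$ edges remain.
\end{enumerate}
\end{lemma}

\begin{proof}
Part 1 holds because $p_u\le\gamma$ for all $u$, and $p_w\le\gamma/\deg_H(u)$ for $w\in\Out(u)$.

For Part 2, we first show that an inactive tail $u$ has $\deg_H(u)\le d(u)/Q$. For $u\in X$ this is the definition. For $u\notin X$, the head $v$ of the edge lies in $X$, and $\deg_H(u)\le\deg_H(v)\le d(v)\le d(u)/Q$. So at most $\vol(H)/Q$ edges have inactive tails. The tails left over at a head $v$ have total $p$-value below $\gamma/4$, and each has $p$-value at least $\gamma/\deg_H(v)$. There are therefore at most $\deg_H(v)/4$ of them, and at most $e(H)/2$ over all heads.

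For Part 3, let $f_i$ be the number of edges after $i$ steps minus $2\vol(H)/Q$, where $H$ is the initial graph. Volumes only decrease, so Part 2 gives $\beta\ge f_i/2$ in step $i+1$. Hence $f_{i+1}\le(1-\gamma/128)f_i+\xi$. As $f_0\le\vol(H)$ and $(1-\gamma/128)^T\le e^{-t}\le1/Q$, we get $f_T\le\vol(H)/Q+T\xi$.
\end{proof}

\subsection{Marking by Local Rounding}\label{sec:rounded}

The method of this subsection is that of Ghaffari and Grunau~\cite{GG23}: round most of the way inside clusters, and finish with local rounding.

\begin{lemma}\label{lem:rounded}
Let $(H,X)$ be an arena. Suppose that $X$ is partitioned into clusters, each within distance $O(h^2)$ of a known center, and that each neighborhood $\Gamma(v)$ meets at most $\kappa$ clusters, for a known $\kappa=2^{O(h\log\log N)}$. Then in $\tO(\log N)$ time one can deterministically find an independent set $I\subseteq X$ such that at most $3\vol(H)/Q$ edges of $H$ survive $I$.
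\end{lemma}

\begin{proof}
We implement a step with gain at least $\gamma\beta/64$ in $O(h^2(\log\log N)^2)$ time. Since $T=O(h^3)$, the lemma then follows from Lemma~\ref{lem:bundles}(3).

Let $\delta=\gamma/(16\kappa)$ and $\eta=\delta/(3\ln N)$. Call the bundles and the sets $\Out(u)$ \emph{test sets}. There are at most $N^2$ of them, and each lies in a neighborhood. The center of each cluster $C$ chooses values $x_u\in\{0\}\cup[\eta,\gamma]$ for $u\in C$, with $x_u=0$ for inactive $u$, such that every test set $D$ satisfies
\[
\tfrac12\,p(D\cap C)-\delta\ \le\ x(D\cap C)\ \le\ 2\,p(D\cap C)+\delta .
\]
To see that such values exist, keep $x_u=p_u$ when $p_u\ge\eta$. Otherwise, independently, set $x_u=\eta$ with probability $p_u/\eta$ and $x_u=0$ with the remaining probability. Apply Theorem~\ref{thm:conc} to the random terms. Each of the at most $2N^2$ inequalities fails with probability at most $e^{-\delta/\eta}=N^{-3}$, so some outcome satisfies them all. Collecting the data and announcing the values takes $O(h^2)$ time.

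Put $x_u=0$ outside $X$. Summing over at most $\kappa$ clusters and using Lemma~\ref{lem:bundles}(1), we get $\gamma/16\le x(b)\le3\gamma$ and $x(\Out(u))\le3\gamma$. Define
\[
\ut(y)=\sum_b|b|\,y(b),\qquad
\co(y)=\sum_b|b|\sum_{u\in b}y_u\big(y(b\setminus\{u\})+y(\Out(u))\big).
\]
Then $\ut(x)\ge\gamma\beta/16$ and $\co(x)\le6\gamma\,\ut(x)=\ut(x)/8$. Both functions are pairwise on $G^{[1,2]}$. Corollary~\ref{cor:round}, applied to the nodes with $x_u>0$, yields marks $y$ with
\[
\ut(y)-\co(y)\ge\ut(x)/4\ge\gamma\beta/64 .
\]
A bundle $b$ contributes positively to $\ut(y)-\co(y)$ only if it has exactly one marked node and that node is a winner. In that case it contributes $|b|$. So the gain is at least $\ut(y)-\co(y)$. The time bound holds because $\log(1/\eta)=O(h\log\log N)$.
\end{proof}

\subsection{Marking from Shared Seeds}\label{sec:seeded}

A \emph{$j$-arena} is an arena $(H,X)$ with $Q^j\le d(u)<Q^{j+2}$ for all $u\in X$. A \emph{random step} marks each node $u$ independently with probability $p_u$. We first prove an exponential tail bound.

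\begin{lemma}\label{lem:random}
Let $(H,X)$ be a $j$-arena and let $x\ge0$. With probability at least $1-2Te^{-x}$, at most $3\vol(H)/Q+2TQ^{2j+4}x$ edges remain after $T$ random steps.
\end{lemma}

\begin{proof}
Let $\Lambda=2Q^{2j+4}$. By Lemma~\ref{lem:bundles}(3), it suffices to show that one random step on any $j$-arena has gain $g\ge\gamma\beta/64-\Lambda x$ with probability at least $1-2e^{-x}$.

Active nodes have $p_u\ge\gamma/Q^{j+2}$, so each bundle has size at most $\frac54Q^{j+2}$. Let $\alpha_u=\sum_{b\ni u}|b|$. A node $u$ lies in at most $\deg_H(u)$ bundles, and in none if it is inactive. Hence $\alpha_u\le\Lambda$ and $p_u\alpha_u\le Q^{j+2}$. Define
\[
A=\sum_up_u\alpha_u=\sum_b|b|\,p(b)\ge\gamma\beta/4,
\qquad
L=\sum_{w\text{ marked}}\ \sum_{u:\,w\in\Out(u)}p_u\alpha_u .
\]
The variable $L$ is a sum of independent terms, one for each active $w$. Each term is at most $\deg_H(w)Q^{j+2}\le\Lambda$, and $\E[L]\le\gamma A$ by Lemma~\ref{lem:bundles}(1). By Theorem~\ref{thm:conc}, $L\le A/2+\Lambda x$ except with probability $e^{-x}$.

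Now reveal the marks from the largest node to the smallest. Call $u$ \emph{blocked} if it has a marked out-neighbor; this is known before the mark of $u$ is revealed. Let $g_u\in[0,\Lambda]$ be the total size of the bundles whose first winner is $u$, so that $g=\sum_ug_u$. Let $\mu_u$ be the expectation of $g_u$ given the earlier marks. If $u$ is not blocked, $\mu_u$ is $p_u$ times the total size of its bundles that are not yet hit. Therefore
\[
\sum_u\mu_u\ \ge\ A-\sum_{u\text{ blocked}}p_u\alpha_u-\sum_{b\text{ hit}}|b|\,p(b)\ \ge\ A-L-g .
\]
By Theorem~\ref{thm:conc}, $g\ge\frac12\sum_u\mu_u-\Lambda x$ except with probability $e^{-x}$. When both estimates hold, $3g\ge A/2-3\Lambda x$, so $g\ge\gamma\beta/24-\Lambda x$.
\end{proof}

We need to process arenas with different values of $j$ at the same time. Arenas of low degree have many seeds, and Lemma~\ref{lem:seeds} would charge all of them to any arena they can influence. The procedure $\SeededLuby$ (Figure~\ref{alg:seeded}) therefore lets influence pass only from higher arenas to lower ones.

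Its input is a set $J$ of integers in $[0,\log N]$, all congruent modulo $6$, and for each $j\in J$ a $j$-arena $(H_j,X_j)$ and a node set $C_j$. Each $u\in X_j$ knows a node of $C_j$ within distance $t$, its \emph{center}. The sets $X_j$ are disjoint, since their degree ranges are.

A seed is an $N\times T$ array with entries in $\{1/D,2/D,\ldots,1\}$, where $D=48\cdot N!$. Every $p_u$ is a multiple of $1/D$, and distinct nodes read distinct rows. So with uniform seeds, the steps of $\SeededLuby$ are random steps.

\begin{figure}[t]
\centering
\framebox{\begin{minipage}{5.8in}
$\SeededLuby$
\begin{enumerate}
\item Each $u\in X_j$ reads $r_{u,1},\ldots,r_{u,T}$ from row $\ID(u)$ of the seed of its center. It is \emph{flagged} if $r_{u,i}\le Q^{1-j}$ for some $i$.
\item Each $u\in X_j$ that is adjacent in $G$ to a flagged node of some $X_{j'}$ with $j'>j$ \emph{withdraws}: it is deleted from the arena $(H_j,X_j)$.
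\item Each arena separately performs $T$ steps, ignoring deletions in the other arenas. In step $i$, a node $u\in X_j$ still in the arena is marked if $r_{u,i}\le p_u$.
\item Return the set $I$ of all winners.
\end{enumerate}
\end{minipage}}
\caption{\label{alg:seeded}}
\end{figure}

\begin{lemma}\label{lem:seeded}
For any seeds, $\SeededLuby$ returns an independent set $I$. If $|C_j|\le m/Q^{2j+6}$ for all $j\in J$, then in $O(\log N)$ time one can deterministically choose seeds and compute $I$ so that $O(mQ^{-3/4}\log^2N)$ edges of $\bigcup_jH_j$ survive $I$.
\end{lemma}

\begin{proof}
An active $u\in X_j$ has $p_u\le Q/d(u)\le Q^{1-j}$, so every winner is flagged. Its neighbors in the sets $X_{j'}$ with $j'<j$ have therefore withdrawn. Since the winners of each arena are independent, so is $I$.

The \emph{cost} of arena $j$ is the number of edges left in it at the end, plus $Q^{2j-2}$ for each flagged node of $X_j$. A flagged node of $X_j$ makes fewer than $Q^{j+2}$ nodes withdraw, and each of them has degree below $Q^{j-4}$. It thus accounts for at most $Q^{2j-2}$ of the edges deleted in Step 2. So the number of edges of $\bigcup_jH_j$ that survive $I$ is at most the sum of the costs.

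We set up Lemma~\ref{lem:seeds}. Let $\mathcal F$ consist of all graphs $G$ with IDs in $[N]$, together with all inputs to $\SeededLuby$ of the form described above. Each is specified by $O(N^2\log N)\le N^3$ bits. Charge each flagged node of $X_j$ to its center. Charge each edge of $H_j$ to the center of its smallest-ID endpoint in $X_j$. Put
\[
S_j=\bigcup_{j'\in J,\ j'\ge j}C_{j'},\qquad
a_j(v)=\frac{(2T+3)\,d(v)}{Q^{2j+6}},\qquad
\tau=3T+2t+2 .
\]
For $s\in S_j$, let $Z_j(s)$ be the part of the cost of arena $j$ charged to $s$, divided by $Q^{2j+5}$.

Whether a node is deleted in a step depends only on the arena and the numbers $r_{u,i}$ within distance $3$ of it. So $Z_j(s)$ is determined by arena $j$ after Step 2 and by the numbers of $X_j$, both restricted to $\Ball(s,t+1+3T)$. Withdrawals depend on flags of higher arenas one hop further out, and all numbers come from centers at most $t$ hops beyond that. Hence $Z_j(s)$ is a function of the seeds of $S_j\cap\Ball(s,\tau)$, and $s$ can learn this function in $O(\tau)$ time.

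To verify (\ref{eq:tail}), fix $j$, $W\subseteq S_j$, and $x\ge0$, and let $V_W=\vol(\Ball(W,\tau))$. Condition on the numbers of the higher arenas. This fixes the withdrawals from $X_j$ and leaves the numbers of $X_j$ independent and uniform. Consider the $j$-arena induced by the nodes of $H_j$ in $\Ball(W,\tau)$ that remain after Step 2. If we run $T$ steps on it with the same numbers, every edge charged to $W$ has the same fate as in the real execution, by the locality just noted. By Lemma~\ref{lem:random}, except with probability $2Te^{-x}$, the number of edges charged to $W$ that are left at the end is at most
\[
3V_W/Q+2TQ^{2j+4}x .
\]
At most $V_W/Q^j$ nodes of $X_j$ have their center in $W$, and each is flagged independently with probability at most $TQ^{1-j}$. By Theorem~\ref{thm:conc}, except with probability $e^{-x}$, their flags cost at most
\[
Q^{2j-2}\big(2TV_WQ^{1-2j}+x\big)=2TV_W/Q+Q^{2j-2}x .
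\]
The two bounds add up to at most $(2T+3)V_W/Q+Q^{2j+5}x$. Since $2T+1\le N$, this proves (\ref{eq:tail}).

Apply Lemma~\ref{lem:seeds} with $K=Q^{1/4}$. As $\tau=O(t)$ and $\log K=t/4$, it takes $O(\log N)$ time. We have $|S_j|\le2m/Q^{2j+6}$, so the cost of arena $j$ is at most
\[
Q^{2j+5}\cdot Q^{1/4}\cdot\frac{(2T+3)\,2m+20m\ln N}{Q^{2j+6}}=O(mQ^{-3/4}\log N).
\]
There are $O(\log N)$ arenas, and the lemma follows.
\end{proof}

\begin{remark}
The table of Lemma~\ref{lem:table} is good for every instance in $\mathcal F$. It therefore does not matter that the instances met in later calls depend on seeds chosen from the same table in earlier calls.
\end{remark}

\section{Gathering Nodes around Few Centers}\label{sec:gather}

The procedure $\Gather$ (Figure~\ref{alg:gather}) splits a node set into a part suited to Lemma~\ref{lem:rounded}, a part suited to Lemma~\ref{lem:seeded}, and a small remainder. Sampling centers by local rounding, and pipelining the repeated attempts, are ideas from~\cite{GG23,GG24}. Here we stop the sampling early and keep the centers that are left.

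The input consists of node sets $X$ and $R$ with $X\subseteq\Ball(R,h^2)$, and a known positive bound $r\ge|R|$. We use the parameters
\[
\ell=8t,\qquad z=256(\ell+t),\qquad k=64\ell z,\qquad q=128k,\qquad \rho_i=h^2+2i/h .
\]
Note that $h$ divides $\ell$, that $q=O(t^2)$, and that $\rho_\ell=17h^2$.

The procedure maintains sets of centers $R^0,\ldots,R^\ell$, which only grow. Each \emph{running} node $u\in X$ has a \emph{level} $\lambda(u)$ and a \emph{list} $\mathcal L(u)\subseteq R^{\lambda(u)}$. Each time $u$ moves up a level, its list shrinks by a factor of $q$. When it arrives at a level $i$ divisible by $h$, its list is a single center within distance $\rho_i$. It then either stops or refills the list to size $q^h$. So whenever Step 2a is executed, the size of each running node's list is a positive power of $q$.

\begin{figure}[t]
\centering
\framebox{\begin{minipage}{5.8in}
$\Gather(X,R,r)$
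\begin{enumerate}
\item Set $R^0=R$ and $R^1=\cdots=R^\ell=\emptyset$. Each $u\in X$ starts running at level $0$, with one nearest node of $R$ as its list, and executes $\mathsf{Check}$.
\item Repeat $z$ times:
\begin{enumerate}
\item Compute sets $P^i\subseteq R^i$ for all $i<\ell$, as in Lemma~\ref{lem:promote}. Then add each $P^i$ to $R^{i+1}$.
\item Each running $u$ that has at least $|\mathcal L(u)|/q$ list members in $P^{\lambda(u)}$ keeps exactly $|\mathcal L(u)|/q$ of them as its list and moves up one level. If $h$ divides its new level, it executes $\mathsf{Check}$.
\end{enumerate}
\item Let $X^{\bad}$ be the set of nodes still running. Return $(X^{\lo},X^{\hi},X^{\bad})$ and $C=R^\ell$.
\end{enumerate}
$\mathsf{Check}$, for a node $u$ at level $i$ with list $\{s\}$
\begin{itemize}
\item If $i=\ell$, then $u$ stops and joins $X^{\hi}$ with center $s$.
\item Otherwise, if $|R^i\cap\Ball(u,\rho_i+2)|<q^h$, then $u$ stops and joins $X^{\lo}$ with center $s$.
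\item Otherwise, $u$ takes any $q^h$ nodes of $R^i\cap\Ball(u,\rho_i+2)$ as its list.
\end{itemize}
\end{minipage}}
\caption{\label{alg:gather}}
\end{figure}

The \emph{weight} of a running node $u$ is $d(u)2^{\ell-\lambda(u)}$. Let $\Phi$ be the total weight of the running nodes.

\begin{lemma}\label{lem:promote}
Suppose that at the start of an iteration $|R^i|\le r/2^i$ for all $i$, and that a positive bound $\bar\Phi\ge\Phi$ is known. Then in $O(h^2(\log\log N)^2)$ time the sets $P^i$ can be chosen so that $|P^i|\le r/(2^{i+1}z)$ for all $i<\ell$, and the total weight after the iteration is at most $(1-1/256)\bar\Phi$.
\end{lemma}

\begin{proof}
There is one variable $y_{s,i}$ for each $i<\ell$ and $s\in R^i$, which indicates whether $s\in P^i$. Its fractional value is $1/(8k)$. Each running node $u$ cuts the variables $\{y_{s,\lambda(u)}:s\in\mathcal L(u)\}$ into \emph{blocks} of size $k$ and divides its weight equally among them. Let $\omega_B$ be the weight of block $B$. With $\theta=\bar\Phi k/(16\ell r)$, define
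\[
\ut(y)=\sum_B\omega_B\,y(B),\qquad
\co(y)=\sum_B\omega_B\sum_{a\in B}y_a\,y(B\setminus\{a\})+\theta\sum_{i<\ell}2^i\sum_{s\in R^i}y_{s,i}.
\]
At the fractional point, $\ut=\Phi/8$ and $\co\le\Phi/64+\theta\ell r/(8k)=\Phi/64+\bar\Phi/128$.

Variables in a common block have the same level and belong to distinct nodes at distance $O(h^2)$. The IDs therefore color them properly, and Corollary~\ref{cor:round} can be simulated in the stated time. A block with $c$ chosen variables contributes $\omega_B(c-c(c-1))$ to $\ut(y)-\co(y)$. This is at most $\omega_B$, and it is zero if $c=0$. So if $\Psi\le\Phi$ is the total weight of the blocks with a chosen variable,
\begin{equation}\label{eq:promote}
\Psi-\theta\sum_{i<\ell}2^i|P^i|\ \ge\ \Phi/32-\bar\Phi/64 .
\end{equation}
It follows that $\sum_i2^i|P^i|\le2\bar\Phi/\theta=32\ell r/k=r/(2z)$, which is the first claim.

Since $q=128k$, a node moves up if at least a $1/128$ fraction of its blocks have a chosen variable. The nodes that do not move thus contribute at most $\Phi/128$ to $\Psi$. By (\ref{eq:promote}), those that move have total weight at least $(3\Phi-2\bar\Phi)/128$, and each loses at least half of its weight. The new total is at most $\Phi-(3\Phi-2\bar\Phi)/256\le(1-1/256)\bar\Phi$.
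\end{proof}

\begin{lemma}\label{lem:gather}
$\Gather(X,R,r)$ runs deterministically in $\tO(\log N)$ time. It partitions $X$ into $X^{\lo}$, $X^{\hi}$, and $X^{\bad}$, and gives each node of $X^{\lo}\cup X^{\hi}$ a center within distance $17h^2$, such that
\begin{enumerate}
\item $\vol(X^{\bad})\le2m/Q$;
\item the centers of the nodes of $X^{\hi}$ lie in $C$, and $|C|\le r/Q^8$;
\item for every $v\in V$, the nodes of $\Gamma(v)\cap X^{\lo}$ have at most $\ell q^h$ distinct centers.
\end{enumerate}
\end{lemma}

\begin{proof}
Start with $\bar\Phi=2^\ell\cdot2m$ and multiply it by $1-1/256$ after each iteration. The hypotheses of Lemma~\ref{lem:promote} hold throughout, by induction, because $R^{i+1}$ is a union of at most $z$ sets of size at most $r/(2^{i+1}z)$. In particular $|R^\ell|\le r/2^\ell=r/Q^8$, which is Part 2. At the end,
\[
\vol(X^{\bad})\le\Phi\le2^\ell\cdot2m\cdot e^{-(\ell+t)}\le2m/Q,
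\]
which is Part 1. There are $z=O(h^3)$ iterations, so the time is $O(h^5(\log\log N)^2)$.

For Part 3, fix $v$ and a level $i<\ell$. Among the neighbors of $v$ that stop at level $i$, let $u$ be one that stops last. When $u$ stops, the center of each such neighbor $u'$ is already in $R^i$. That center is within distance $\rho_i$ of $u'$, and hence within $\rho_i+2$ of $u$. Since $u$ stopped, there are fewer than $q^h$ such centers. Now sum over the levels.
\end{proof}

\section{A Deterministic MIS Algorithm}\label{sec:det}

The algorithm is a sequence of calls to $\Epoch$ (Figure~\ref{alg:epoch}). During a call, the graph $G$ and its degrees and distances stay fixed, and all its nodes keep relaying messages.

The \emph{scale} of a node $v$ is $\lfloor\log_Qd(v)\rfloor$, an integer in $[0,\log N]$. A node of scale $j$ is \emph{rich} if it has at least $Q^{j-1}$ neighbors of scale $j$ or more. For each $j$ we define three sets.
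\begin{itemize}
\item $U_j$ is the set of rich nodes of scale $j$.
\item $Y_j$ is the set of nodes of $\hat\Gamma(U_j)$ that have scale $j$ or $j+1$.
\item $E_j$ consists of the edges inside $Y_j$ and the edges from $U_j$ to nodes of scale at least $j+2$.
\end{itemize}
If an edge of the last kind joins $u\in U_j$ to $v$, then $d(v)\ge Q\,d(u)$.

\begin{figure}[t]
\centering
\framebox{\begin{minipage}{5.8in}
$\Epoch(G,m)$
\begin{enumerate}
\item For all $j$ in parallel, compute a ruling set $R_j$ of the subgraph of $G^{[1,2]}$ induced by $U_j$.
\item For all $j$ in parallel, run $\Gather(Y_j,R_j,2m/Q^{2j-1})$ to obtain $(Y_j^{\lo},Y_j^{\hi},Y_j^{\bad})$ and $C_j$.
\item Let $X=\bigcup_jY_j^{\lo}$. Let $H$ have node set $V$, all edges inside $X$, and all edges $uv$ with $u\in X$, $v\notin X$, and $d(v)\ge Q\,d(u)$. Apply Lemma~\ref{lem:rounded} to $(H,X)$, and let $I$ be the result.
\item For $i=0,\ldots,5$ in turn:
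\begin{enumerate}
\item For each $j\equiv i\pmod 6$, let $X_j=\big(Y_j\cap\hat\Gamma(Y_j^{\hi})\big)\setminus\hat\Gamma(I)$. The nodes of $H_j$ are those of $X_j$ and those of scale at least $j+2$ outside $\hat\Gamma(I)$. Its edges are the edges of $E_j$ between these nodes.
\item Apply Lemma~\ref{lem:seeded} to the arenas $(H_j,X_j)$ and the sets $C_j$. Add the result to $I$.
\end{enumerate}
\item Return $I$.
\end{enumerate}
\end{minipage}}
\caption{\label{alg:epoch}}
\end{figure}

\begin{lemma}\label{lem:epoch}
$\Epoch(G,m)$ runs deterministically in $\tO(\log N)$ time. It returns an independent set $I$ such that at most $m/\sqrt Q$ edges of $G$ survive $I$.
\end{lemma}

\begin{proof}
We check that each step meets the hypotheses of the result it invokes, and then count the surviving edges.

\medskip\noindent{\bf Steps 1 and 2.}
Step 1 takes $\tO(\log N)$ time by Theorem~\ref{thm:GG}(2). Every node of $Y_j$ is within distance $O(\log\log N)\le h^2$ of $R_j$. The nodes of $R_j$ have disjoint neighborhoods. As they are rich, each of these neighborhoods has volume at least $Q^{j-1}\cdot Q^j$. Hence $|R_j|\le2m/Q^{2j-1}$, and Lemma~\ref{lem:gather} applies. It gives
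\[
|C_j|\le2m/Q^{2j+7}\le m/Q^{2j+6}.
\]

\medskip\noindent{\bf Step 3.}
By construction $(H,X)$ is an arena. Each node of $X$ picks one $j$ for which it lies in $Y_j^{\lo}$, and joins the cluster of its center from that call to $\Gather$. By Lemma~\ref{lem:gather}(3), a neighborhood meets at most $(1+\log N)\ell q^h=2^{O(h\log\log N)}$ clusters. So Lemma~\ref{lem:rounded} applies, and at most $6m/Q$ edges of $H$ survive.

\medskip\noindent{\bf Step 4.}
Each $(H_j,X_j)$ is a $j$-arena. A node of $X_j$ lies in $Y_j^{\hi}$ or has a neighbor there, so it can adopt a center in $C_j$ within distance $17h^2+1\le t$. So Lemma~\ref{lem:seeded} applies, and $O(mQ^{-3/4}\log^2N)$ edges of the graphs $H_j$ survive in total. Each of the six passes adds an independent set that avoids $\hat\Gamma(I)$, so $I$ stays independent.

\medskip\noindent{\bf The surviving edges.}
Let $uv$ survive the final set $I$, where $u$ has scale $j$ and $v$ has scale at least $j$. If $u$ is not rich, charge the edge to $u$. Such a node is charged at most $Q^{j-1}\le d(u)/Q$ times, for a total of at most $2m/Q$.

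If $u$ is rich, then $uv\in E_j$, and there are three cases.
\begin{itemize}
\item Some endpoint lies in $Y_j^{\bad}$. Over all $j$ there are at most $(1+\log N)\,2m/Q$ such edges, by Lemma~\ref{lem:gather}(1).
\item Some endpoint lies in $Y_j^{\hi}$. Then each endpoint that is in $Y_j$ is in $X_j$, so $uv$ is an edge of $H_j$.
\item Each endpoint that is in $Y_j$ is in $Y_j^{\lo}$. Then $u\in X$, and either $v\in X$ or $d(v)\ge Q\,d(u)$. So $uv$ is an edge of $H$.
\end{itemize}
Altogether $O(mQ^{-3/4}\log^2N)$ edges survive, which is at most $m/\sqrt Q$ for large $N$.
\end{proof}

\begin{theorem}\label{thm:det}
In the $\LOCAL$ model, an MIS of any graph with IDs in $[N]$ can be computed deterministically in $\tO(\log^{7/5}N)$ time. For $N=\poly(n)$ this is $\tO(\log^{7/5}n)$.
\end{theorem}

\begin{proof}
Start with $m=N^2$, and repeat the following while $m\ge1$. Move the isolated nodes to the output. Run $\Epoch$ on the remaining graph, add its result $I$ to the output, delete $\hat\Gamma(I)$, and divide $m$ by $\sqrt Q$.

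By Lemma~\ref{lem:epoch}, $m$ always bounds the number of remaining edges. After $O(\log N/t)=O(\log^{2/5}N)$ calls we have $m<1$. The remaining nodes are then isolated, and they join the output. The output is independent, and every node outside it was deleted as a neighbor of one of its members. Each call takes $\tO(\log N)$ time.
\end{proof}

\section{A Randomized MIS Algorithm}\label{sec:rand}

We now return to the two-phase scheme of~\cite{BEPS}. Here $G$ is the input graph, and we assume $\Delta\ge2$. We use two known randomized procedures.

\begin{theorem}[Ghaffari~\cite{Gha16}, with the analysis of {\cite[Section 6.2]{DGHMN}}]\label{thm:shatter}
For every constant $c$, there is an $O(\log\Delta)$-time randomized algorithm that computes an independent set $I$ with the following property. If $B=V\setminus\hat\Gamma(I)$ and $U$ is a fixed set of nodes at pairwise distance at least $5$, then $\Pr(U\subseteq B)\le\Delta^{-c|U|}$.
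\end{theorem}

\begin{theorem}[Kothapalli and Pemmaraju~\cite{KP12}; see {\cite[Section 6]{BEPS}}]\label{thm:sparsify}
In a graph with at most $n$ nodes and maximum degree at most $D\ge2$, a dominating set that induces a subgraph of maximum degree $O(\log n)$ can be found with high probability in $O(\log D)$ time.
\end{theorem}

Phase I is the algorithm of Theorem~\ref{thm:shatter}. It remains to find an MIS of $G[B]$. Let $H$ be the subgraph of $G^{[1,4]}$ induced by $B$. Each component of $G[B]$ lies in a component of $H$. The next lemma is the usual counting argument of~\cite{BEPS}.

\begin{lemma}\label{lem:components}
Let $k=\lceil\log n\rceil$ and $c>16$. With probability at least $1-n^{16-c}$, every component of $H$ has independence number less than $k$ and has at most $k\Delta^5$ nodes.
\end{lemma}

\begin{proof}
There are at most $4^k$ rooted trees on $k$ nodes, and each has at most $n\Delta^{13k}$ embeddings in $G^{[1,12]}$. So the probability that $B$ contains $k$ nodes that are at pairwise distance at least $5$ and are connected in $G^{[1,12]}$ is at most $n4^k\Delta^{(13-c)k}\le n^{16-c}$.

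Suppose there is no such set. A maximum independent set of a component of $H$ dominates that component. It is therefore connected in $H^{[1,3]}$, and so in $G^{[1,12]}$. If it had $k$ or more nodes, it would contain a connected subset of exactly $k$ nodes, a contradiction. Finally, each of its members dominates at most $\Delta^5$ nodes of $H$.
\end{proof}

\begin{remark}\label{rem:ids}
As in~\cite{BEPS}, IDs must be shortened before a deterministic algorithm is run on components of size at most $s$, where $s\ge\log n$. Let $N=O(s^2)$, with $N\ge s$, be the number of colors that Linial's algorithm~\cite{Linial92} uses on graphs of degree at most $s$. Let $\tau$ bound both the running time for IDs in $[N]$ and the radius needed to check the output. Color the $(4\tau+2)$th power of the graph in $O(\tau\log^*n)$ time, and use the colors as IDs. In any ball of radius $2\tau+1$ the colors are distinct, and they extend to distinct IDs on the whole component. The output therefore passes the check at every node. The factor $\log^*n=O(\log^*s)$ is absorbed by the $\tO$ notation.
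\end{remark}

\begin{theorem}\label{thm:rand}
In the $\LOCAL$ model, an MIS of any $n$-node graph of maximum degree $\Delta$ can be computed with high probability in time
\[
O(\log\Delta)+\tO\left(\min\left\{(\log\log n)^2,\ (\log\Delta+\log\log n)^{7/5}\right\}\right).
\]
\end{theorem}

\begin{proof}
Run Phase I and assume the conclusion of Lemma~\ref{lem:components}. We describe two ways to finish. The nodes know $n$ and $\Delta$, so they can use the faster one.

The first is to apply Theorem~\ref{thm:det} to $G[B]$, using Remark~\ref{rem:ids} with $s=k\Delta^5$. This takes $\tO((\log\Delta+\log\log n)^{7/5})$ time.

The second begins by applying Theorem~\ref{thm:sparsify} to $H$. This takes $O(\log\Delta)$ time and, with high probability, gives a dominating set $U$ such that $H[U]$ has maximum degree $O(\log n)$. Inside one component of $H$, the graph $H[U]$ has independence number less than $k$. So that component contains $O(\log^2n)$ nodes of $U$.

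Each node of $U$ starts a cluster, and each other node of $B$ joins the cluster of an $H$-neighbor in $U$. Let $G^\star$ be the graph on the clusters in which two clusters are adjacent if an edge of $G$ joins them. Its components have $O(\log^2n)$ nodes. Each cluster lies within distance $4$ of its center in $G$, so a round on $G^\star$ costs $O(1)$ rounds on $G$. The saving over~\cite{DGHMN} comes from this constant radius.

By Theorem~\ref{thm:GG}(1) and Remark~\ref{rem:ids}, in $\tO((\log\log n)^2)$ time we find a network decomposition of $G^\star$ with $O(\log\log n)$ colors and diameter $O(\log\log n)$. Process the colors in order. Each component of the current color collects the nodes in its clusters that are not yet dominated, and adds an MIS of the subgraph of $G$ that they induce. Distinct components of one color are not adjacent, so the final result is an MIS of $G[B]$. This last part takes $O((\log\log n)^2)$ time.
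\end{proof}

\begin{corollary}\label{cor:coloring}
In the $\LOCAL$ model, $(\deg+1)$-list coloring, and hence $(\Delta+1)$-coloring, can be solved deterministically in $\tO(\log^{7/5}n)$ time. For every $\Delta$, a $(\Delta+1)$-coloring can be computed with high probability in $\tO((\log\log n)^{7/5})$ time.
\end{corollary}

\begin{proof}
The reduction of~\cite{Luby86,Linial92} turns $(\deg+1)$-list coloring into MIS on a graph with $O(n^2)$ nodes, which can be simulated with constant overhead. This gives the first claim. The algorithm of Chang, Li, and Pettie~\cite{CLP}, with the analysis of~\cite{DGHMN}, finds a $(\Delta+1)$-coloring with high probability. Its time is proportional to the deterministic complexity of $(\deg+1)$-list coloring on $\poly(\log n)$ nodes. This gives the second claim.
\end{proof}

\section{Conclusions}\label{sec:conc}

The exponent $7/5$ balances three costs: quadratic-time local rounding, the repeated halving of a set of distant centers, and the $O(\log n)$ radius needed to check seeds. Deterministic maximal matching now takes $\tO(\log n)$ time~\cite{BLS}, and we do not know whether MIS is harder. Faster local rounding, or a faster way to form large groups, would lower our exponent.

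For randomized algorithms, the most immediate question is whether $O(\log\Delta)+O((\log\log n)^{2-\epsilon})$ time is possible for all $\Delta$ and some fixed $\epsilon>0$. The obstacle is that a shattered component can have few independent parts and still have many nodes. It also remains open whether an MIS can be found in $o(\log n)$ time on all graphs.

\appendix

\section{A Concentration Inequality}\label{sec:app}

The following form of the Chernoff bound is standard. For independent variables, $\mu$ is simply $\E[Y]$.

\begin{theorem}\label{thm:conc}
Let $Y_1,\ldots,Y_k\in[0,\Lambda]$ be adapted to a filtration, and let $\mu_i$ be the expectation of $Y_i$ given the history before time $i$. Put $Y=\sum_iY_i$ and $\mu=\sum_i\mu_i$. Then for every $x\ge0$,
\[
\Pr(Y>2\mu+\Lambda x)\le e^{-x}
\qquad\text{and}\qquad
\Pr(Y<\mu/2-\Lambda x)\le e^{-x}.
\]
\end{theorem}

\begin{proof}
Rescale so that $\Lambda=1$. For $y\in[0,1]$ we have $e^y\le1+2y$ and $e^{-y}\le1-y/2$. Hence, given the history, both $e^{Y_i-2\mu_i}$ and $e^{\mu_i/2-Y_i}$ have expectation at most $1$. It follows that $\E[e^{Y-2\mu}]\le1$ and $\E[e^{\mu/2-Y}]\le1$, and Markov's inequality gives both bounds.
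\end{proof}

\end{document}
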